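# On Detecting Regularity of Multivariate Functions: A Randomized Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gao and Wasilkowski showed that the regularity degree of a univariate function is easy to detect when the function is drawn from a mixture of Wiener measures. We ask what remains of this conclusion for an arbitrary bounded function of $d$ variables on a cube of diameter one. The degree is the largest $k\le r$ such that the derivatives up to order $k$ have Euclidean operator norm at most one. A randomized algorithm may overestimate it, provided that a perturbation of $L_1$-size $\varepsilon$ justifies the answer. We prove that a number of function values polynomial in $d$ and $1/\varepsilon$ suffices if and only if $r=1$. For each $r\ge2$, large $d$, and an inverse polynomial $\varepsilon$, every adaptive algorithm needs $e^{d/5000}$ values. The same bound holds for testing whether a function has a 1-Lipschitz gradient or is convex-concave. Polynomial cost returns, for every fixed $r$, if the derivative bounds may be relaxed by a factor $O(d^{5r/2})$.

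## 1 Introduction

Error bounds for numerical algorithms usually begin with an assumption such as "the derivatives of $f$ up to order $k$ are bounded by one." This paper is about the cost of checking such an assumption when only values of $f$ are available.

Gao and Wasilkowski [10] pointed out that optimality results and termination rules are hard to use unless the regularity of $f$ can be found from the data. In the worst case it cannot. For a mixture of $k$-fold Wiener measures on $[0,1]$, they proved that forward differences reveal it with super exponentially small probability of failure. Later work treats other Gaussian processes and fields; see, e.g., [5, 14, 15]. These results replace an assumption on the regularity of $f$ by an assumption on its distribution.

We make no distributional assumption. Instead we let the algorithm randomize, and we excuse errors that a small change of $f$ would explain. This is the $L_1$-testing model of Berman, Raskhodnikova and Yaroslavtsev [3]; a related formulation for noisy univariate signals is studied in [7]. In a fixed dimension the problem is solved by reconstructing $f$ on a fine net. The question is whether the exponential cost of reconstruction in $d$ variables can be avoided.

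The answer depends on the order of the derivative (Theorem 1). A bound on the gradient can be checked with polynomially many values. A bound on the Hessian cannot: for $\varepsilon=d^{-C}$ and large $d$, exponentially many values are needed on the cube, even with adaption and two-sided error. On the other hand, every fixed order can be checked at polynomial cost if the bound is certified only up to a factor polynomial in $d$ and independent of $\varepsilon$. The positive results hold on all convex bodies of diameter at most one and inverse polynomial inradius.

The closest earlier results concern grids. The Lipschitz property for the $\ell_1$ metric is testable at polynomial cost [3, 13]. That property can be checked along coordinate lines, whereas the Euclidean one cannot. For sign conditions on higher derivatives, nonadaptive lower bounds in the Hamming distance are given in [2, 4]. Seshadhri and Vondrák [17] found functions that are far from submodular but have exponentially few local violations. Such examples defeat a particular test, whereas we must hide the violations from all adaptive algorithms. We know of no earlier superpolynomial adaptive lower bound for testing a bound on derivatives.

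The lower bound has limits that should be kept in mind. It concerns inverse polynomial $\varepsilon$, not fixed $\varepsilon$. The hard functions are infinitely differentiable and exceed the Hessian bound only slightly. For $r\ge3$ the hardness is inherited from the second derivative. We do not determine the cost when the bounds may be relaxed by a constant factor.

## 2 Problem formulation and basic definitions

Let $\Omega\subset\mathbb R^d$ be a convex body of diameter at most one that contains the ball of radius $\varrho$ about the origin. Let $\mu$ be the uniform probability measure on $\Omega$. The norm $\|\cdot\|_1$ and the distance $\operatorname{dist}$ refer to $L_1(\mu)$. Our main example is
$$Q_d=\Big[-\tfrac1{2\sqrt d},\tfrac1{2\sqrt d}\Big]^d .$$
We write $|\cdot|$ for the Euclidean norm and $\|D^ig(x)\|$ for the corresponding norm of the multilinear form $D^ig(x)$.

Let $F=B_0$ be the class of Borel functions $f:\Omega\to[-1,1]$. For $k\ge1$ put
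$$B_k=\{g\in C^k(\Omega):\ \|D^ig(x)\|\le1\text{ for }x\in\Omega,\ 0\le i\le k\}.$$
Classes of this kind are common in tractability studies; see [12]. For a fixed $r\ge1$, define
$$\deg(f)=\max\{k\le r: f\in B_k\}.$$
Given $0<\varepsilon<1$ and $A\ge1$, an answer $k\in\{0,\dots,r\}$ is *correct* for $f$ if
$$k\ge\deg(f)\qquad\text{and}\qquad \operatorname{dist}(f,A\,B_k)\le\varepsilon .$$

A randomized algorithm $\psi$ of cost $n$ is a probability distribution on deterministic algorithms, each of which uses at most $n$ adaptively chosen values of $f$. Its error is
$$E(\psi)=\sup_{f\in F}\operatorname{Prob}\big(\psi(f)\text{ is not correct for }f\big).$$
Let $n_r(\varepsilon,A,\Omega)$ be the least cost for which $E(\psi)\le1/3$ is possible. Throughout, $C$ denotes constants that depend only on $r$. Polynomials may also depend on $r$.

**Remark 1** Both the norm bound and the tolerance are needed. Every $f\in F$ is arbitrarily close in $L_1$ to a polynomial, and a smooth function can be made irregular on a set too small to be sampled.

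**Remark 2** The correct answers form an interval. Hence the median of $t$ independent runs fails with probability at most $e^{-t/18}$. By Fubini's theorem, for every Borel probability measure on the continuous functions in $F$, some deterministic algorithm achieves the same cost and failure probability. Thus our upper bounds also hold in the probabilistic setting, for all such measures.

## 3 An algorithm

The algorithm smooths $f$ and inspects derivatives of the smoothed function at random points.

Fix a $C^\infty$ probability density $\omega_0$ supported in $[-1,1]$, and put
$$\tilde\omega_0(t)=\Big(1-\frac1{2d}\Big)\omega_0(t)+\frac1{2d}\cdot\frac1{\pi(1+t^2)},\qquad s=\frac{\varrho}{\sqrt d}.$$
Let $Z$ and $\tilde Z$ be random vectors with densities $\omega(z)=\prod_l s^{-1}\omega_0(z_l/s)$ and $\tilde\omega(z)=\prod_l s^{-1}\tilde\omega_0(z_l/s)$. Then $Z\in\Omega$. Since $|\tilde\omega_0^{(i)}|\le Cd\,\tilde\omega_0$ for $i\le r$, we have
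$$\omega\le2\tilde\omega,\qquad \|D^i\tilde\omega\|\le\Gamma^i\tilde\omega\quad(i\le r),\qquad\text{where }\Gamma=Cd^2/\varrho. \tag{1}$$

Define
$$S_tf(x)=\mathbb E f\big((1-t)x+tZ\big),\qquad \delta=\varepsilon/8,\qquad \varphi=S_\delta f .$$
If $f\in B_k$ with $k\ge1$, then $\varphi\in B_k$ and $|f-\varphi|\le\delta$. For any $f\in F$, the function $\varphi$ is smooth, $|\varphi|\le1$, and
$$\partial^\nu\varphi(x)=\Big(\frac{\delta-1}{\delta}\Big)^{|\nu|}\int f\big((1-\delta)x+\delta z\big)\,\partial^\nu\omega(z)\,dz. \tag{2}$$
In particular, $\|D^i\varphi\|\le\Lambda:=C(d/(\delta\varrho))^r$ for $i\le r$.

Sampling $z$ with density proportional to $|\partial^\nu\omega|$ turns (2) into the mean of a polynomially bounded random variable. By Hoeffding's inequality, all $D^i\varphi(x)$ with $i\le r$ can be estimated to within $\delta$ in norm, with failure probability $\gamma\le1/2$, from $\operatorname{poly}(d/(\varrho\varepsilon))\ln(1/\gamma)$ values of $f$.

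Fix $k\in\{1,\dots,r\}$. Put $J=\lceil\log_2(\Lambda/\delta)\rceil$ and $h_j=2^{-j}/(2k)$ for $0\le j\le J$. Let $T_j$ be, with equal probabilities, uniform on the interval $I_j=[h_j,2kh_j]$ or uniform on the set $\{h_j,2h_j,\dots,kh_j\}$. For independent $X\sim\mu$, $T_j$ and $\tilde Z$, put
$$Y_j=(1-T_j)X+T_j\tilde Z .$$
Finally, let $\eta=\delta/(C\Lambda(J+1))$, where $C\ge1$ is the constant of Lemma 2 below.

**Test $k$.** Draw $\lceil C\eta^{-2}\rceil$ independent copies of each of $X,Y_0,\dots,Y_J$. At those that lie in $\Omega$, estimate $D^i\varphi$, $0\le i\le k$, to within $\delta$. Accept if all the estimates have norm at most $1+\delta$ and the sample mean of the estimated $|f(X)-\varphi(X)|$ is at most $2\delta$.

The algorithm $\psi$ returns the largest accepted $k$, or $0$ if there is none. It is nonadaptive.

## 4 Estimating $E(\psi)$

**Proposition 1** *The algorithm $\psi$ has cost polynomial in $d/(\varrho\varepsilon)$. It satisfies $E(\psi)\le1/3$ with $A=1$ if $r=1$, and with $A=C(d^2/\varrho)^r$ for every $r$.*

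The task is to repair a function whose derivatives are large only on a small set. We do this in two ways.

The first lemma is a dual form of the $L_\infty$ estimate for transport densities, and its proof follows the interpolation argument of [16]. Optimal transport was used for monotonicity testing in [9]. We need two published facts.

* **Duality** [18, Thm. 1.3]. For continuous $c$ on $\Omega^2$, the maximum of $\int c\,d\pi$ over measures $\pi$ with both marginals $\mu$ equals the infimum of $\int(q_0+q_1)\,d\mu$ over continuous $q_0,q_1$ with $q_0(x)+q_1(y)\ge c(x,y)$.
* **Interpolation** [1, Prop. 9.3.9]. Let $p>1$, and let $\pi_p$ be an optimal plan for the cost $|x-y|^p$ between two measures of equal mass with bounded densities on $\Omega$. Let $\mu_t$ be its image under $(x,y)\mapsto(1-t)x+ty$. For $1<q<\infty$, the integral of the $q$th power of the density of $\mu_t$ is convex in $t$. Letting $q\to\infty$ shows that $\mu_0,\mu_1\le\mu$ implies $\mu_t\le\mu$.

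**Lemma 1** $\displaystyle\operatorname{dist}(\varphi,B_1)\le\int(|\nabla\varphi|-1)_+\,d\mu .$

**Proof:** Put $e=(|\nabla\varphi|-1)_+$ and $c(x,y)=(\varphi(y)-\varphi(x)-|x-y|)_+$. Take any $\pi$ with both marginals $\mu$, and let $\mu_0,\mu_1\le\mu$ be the marginals of its restriction to $\{c>0\}$. Let $W_1$ be the least cost of transporting $\mu_0$ to $\mu_1$ for the cost $|x-y|$. Then
$$\int c\,d\pi\le\int\varphi\,d(\mu_1-\mu_0)-W_1 .$$
Integration along segments, which have length at most one, gives
$$\int\varphi\,d(\mu_1-\mu_0)\le\int|x-y|\,d\pi_p+\int_0^1\!\!\int e\,d\mu_t\,dt\le\int|x-y|\,d\pi_p+\int e\,d\mu .$$
As $p\downarrow1$, the costs $|x-y|^p$ converge uniformly to $|x-y|$, so $\int|x-y|\,d\pi_p\to W_1$. Hence $\int c\,d\pi\le\int e\,d\mu$.

By duality, for any $\gamma>0$ there are admissible $q_0,q_1$ with $\int(q_0+q_1)\,d\mu\le\int e\,d\mu+\gamma$. Since $c\ge0$, moving a constant from one to the other makes both nonnegative. The function
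$$g(y)=\min_{x\in\Omega}\big(\varphi(x)+q_0(x)+|x-y|\big)$$
is 1-Lipschitz and satisfies $\varphi-q_1\le g\le\varphi+q_0$. Truncating $g$ to $[-1,1]$ does not increase $|g-\varphi|$. After truncation, $S_tg\in B_1$ and $S_tg\to g$ uniformly as $t\downarrow0$. □

The second lemma is a Lusin-type approximation in the spirit of Calderón and Zygmund [6], with constants polynomial in $d$. For polynomial constants in Whitney's extension theorem, see [8].

**Lemma 2** *Let $e=(\max_{i\le k}\|D^i\varphi\|-2)_+$ on $\Omega$ and $e=0$ elsewhere. There is $g\in C\,\Gamma^kB_k$ with*
$$\|\varphi-g\|_1\le\Lambda h_J+C\sum_{j=0}^J\mathbb E\,e(Y_j).$$

**Proof:** Put $G_{-1}=0$ and
$$G_j=\sum_{l=1}^k(-1)^{l+1}\binom kl S_{lh_j}\varphi,\qquad m_j(x)=\mathbb E\,e\big((1-T_j)x+T_j\tilde Z\big),\qquad M_j=\sum_{l\le j}m_l .$$
Up to sign, $\varphi(x)-G_j(x)$ is the mean of the $k$th forward difference of $\varphi$ at $x$ with step $h_j(Z-x)$. Thus $|\varphi-G_J|\le\Lambda h_J$.

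Differentiate under the expectation, and use $|Z-x|\le1$ and (1). For $p+i\le k$ this gives
$$\|\partial_t^pD^iS_t\varphi(x)\|\le C\big(1+\mathbb E\,e((1-t)x+t\tilde Z)\big).$$
For $j\ge1$, the difference $G_j(x)-G_{j-1}(x)$ is a combination of values of $t\mapsto S_t\varphi(x)$ on $I_j$, and this combination annihilates polynomials of degree less than $k$. Therefore, at every point where $M_j(x)<1$,
$$\|D^iG_j(x)\|\le C,\qquad \|D^i(G_j-G_{j-1})(x)\|\le Ch_j^{k-i}\qquad(i\le k). \tag{3}$$
Indeed, the first bound uses the atoms of $T_j$, and it implies the second when $i=k$ or $j=0$. The remaining cases follow from Taylor's formula in $t$ with integral remainder of order $k-i$, using the continuous part of $T_j$.

Since $T_l\ge h_l$, differentiating the kernel and applying (1) gives
$$\|D^pM_j\|\le(\Gamma/h_j)^pw_j\quad(1\le p\le k),\qquad w_j:=\sum_{l\le j}2^{l-j}m_l\le M_j. \tag{4}$$
Fix a smooth nonincreasing $\theta$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Put $\theta_j=\theta(M_j)$ for $j\le J$, put $\theta_{J+1}=0$, and define
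$$g=\sum_{j=0}^J\theta_j(G_j-G_{j-1})=\sum_{j=0}^J(\theta_j-\theta_{j+1})G_j .$$

Expand $D^ig(x)$, $i\le k$, by the Leibniz rule. Only indices with $M_j(x)<1$ contribute. The terms with no derivative on $\theta_j$ add up to $\sum_j(\theta_j-\theta_{j+1})D^iG_j$. By (3), this has norm at most $C$, since the weights are nonnegative and sum to at most one. In particular, $|g|\le C$.

By (3), (4) and the chain rule, a term with $p\ge1$ derivatives on $\theta_j$ has norm at most
$$C(\Gamma/h_j)^pw_j\,h_j^{k-i+p}\le C\Gamma^kw_j.$$
The sum of $w_j$ over the contributing indices is at most $2$. Hence $g\in C\Gamma^kB_k$.

Finally, $g=G_J$ wherever $M_J\le\frac12$, and $\mu(M_J>\frac12)\le2\sum_j\mathbb E\,e(Y_j)$. □

**Proof of Proposition 1:** Let $U_k=\{x\in\Omega:\max_{i\le k}\|D^i\varphi(x)\|>1+2\delta\}$. At polynomial cost, the following hold in Test $k$ with probability at least $1-1/(3r)$:

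* All estimates have error at most $\delta$.
* The sample mean of $|f-\varphi|$ is within $\delta$ of $\|f-\varphi\|_1$.
* Each of $X,Y_0,\dots,Y_J$ that falls in $U_k$ with probability greater than $\eta$ has a copy in $U_k$.

In that event the test accepts if $f\in B_k$. Conversely, acceptance implies that $\|f-\varphi\|_1\le4\delta$ and that each of $X,Y_0,\dots,Y_J$ falls in $U_k$ with probability at most $\eta$. For $k=1$, Lemma 1 then gives $\operatorname{dist}(\varphi,B_1)\le2\delta+\Lambda\eta\le3\delta$. For any $k$, Lemma 2 and $e\le\Lambda\mathbf 1_{U_k}$ give $\operatorname{dist}(\varphi,C\Gamma^kB_k)\le2\delta$. A union bound over the $r$ tests finishes the argument. □

## 5 Estimating the cost from below

In this section $r\ge2$, $\Omega=Q_d$, and $m=\lfloor d/2\rfloor-1$ is large. A *saddle function* is a continuous function that is convex in a first block of variables and concave in a second.

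We construct two distributions of functions. The first consists of saddle functions. Under the second, the function is far from all saddle functions with high probability. The obstruction consists of hills and pits that overlap in exponentially small sets. Each hill and each pit is held in place by the values of the function on a much larger set, so the overlaps cannot be repaired cheaply. In Section 5.4 we pass from saddle functions to $B_r$.

### 5.1 The construction

Put
$$\rho=64\sqrt m,\qquad R=0.57\rho,\qquad H=0.15\rho^2,\qquad M=2^{21},\qquad N=M^m .$$
The box $\mathcal E=[-\frac12,M-\frac12]^m$ is the union of $N$ unit *cells*, which we identify with their centers $j\in\{0,\dots,M-1\}^m$. The *core* of a cell is the concentric cube of side $1-1/(2m)$. Its volume is at least $\frac12$.

**Lemma 3** *There is $\beta\in C^\infty(\mathbb R^m\times\mathbb R^m)$, with derivatives up to order $r$ bounded by a polynomial in $m$, such that:*

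1. *$0\le\beta\le R^2/2$, and $\beta$ is supported in the ball of radius $0.58\rho$ about the origin;*
2. *$\beta(a,b)+|a|^2/2$ is convex in $a$, and $\beta(a,b)-|b|^2/2$ is concave in $b$;*
3. *$\beta(a,b)+|a|^2/2\ge H$ whenever $|b|\le\sqrt m/2$.*

**Proof:** Write $s=|a|$, $t=|b|$, $w=\sqrt{(R^2-s^2)_+}$, and put $\beta_0=\frac12(w-t)_+^2$. This function is continuous and vanishes for $s^2+t^2\ge R^2$. Elsewhere its gradient in $(s,t)$ is $-(1-t/w)(s,w)$. So $\beta_0$ is $R$-Lipschitz.

The $s$-derivative of $\beta_0+s^2/2$ is $st/w$ inside the disc and $s$ outside. It is nonnegative and nondecreasing in $s$. The $t$-derivative of $\beta_0-t^2/2$ is $-\max(w,t)$, which is nonpositive and nonincreasing in $t$. Thus $\beta_0$ has property 2.

Let $\beta$ be the convolution of $\beta_0$ with the $2m$-fold product of a fixed smooth density on $[-0.4,0.4]$. This kernel is supported in the ball of radius $\rho/100$. The derivative bounds and properties 1 and 2 follow. Since $\beta_0(a,0)+|a|^2/2\ge R^2/2$, the left side in property 3 is at least $R^2/2-R(\rho/100+\rho/128)>H$. □

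For a cell $j$ and $\xi\in\{0,1\}^m$, let $j\oplus\xi$ be obtained by flipping the binary digit of value $64$ in each coordinate $j_l$ with $\xi_l=1$. Each such coordinate moves by exactly $64$, so $|j\oplus\xi-j|\le\rho$.

Choose a uniformly random bijection between the cells $i$ of the variable $a\in\mathcal E$ and the cells $j$ of the variable $b\in\mathcal E$. Matched cells form a *pair* $(i,j)\in\mathbb Z^{2m}$. Independently for each pair, draw $\xi,\xi'\in\{0,1\}^m$, whose entries are independent and equal $1$ with probability $\frac14$, and draw a fair bit $\alpha_j$. Put
$$c_j=i\oplus\xi,\qquad c_i'=j\oplus\xi',\qquad
\alpha_i'=\begin{cases}1-\alpha_j&\text{under }\operatorname{Prob}_1,\\ \alpha_j&\text{under }\operatorname{Prob}_0.\end{cases}$$
The pair has two *bumps*:

* a *hill* $\beta(a-c_j,b-j)$, with center $(c_j,j)$ and bit $\alpha_j$;
* a *pit* $-\beta(b-c_i',a-i)$, with center $(i,c_i')$ and bit $\alpha_i'$.

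Both are supported within distance $1.58\rho$ of $(i,j)$. A pair is *crowded* if another pair lies within distance $4\rho$ of it. A bump is *present* if its bit is $1$ and its pair is not crowded. Present bumps of different pairs have disjoint supports. Let $V(a,b)$ be the sum of all present bumps.

By comparison with the volume of a ball of radius $257\sqrt m$, any ball of radius $4\rho$ contains at most
$$(\pi e\cdot257^2)^m\le2^{20m}=2^{-m}N \tag{5}$$
points of $\mathbb Z^{2m}$.

Let $0\le\chi\le1$ be a smooth product cutoff that equals $1$ on the core of the cell $0$, has compact support in the interior of that cell, and has polynomially bounded derivatives up to order $r$. Define the affine functions
$$\ell_j(a)=H+\frac{|a|^2-|a-c_j|^2}2,\qquad \ell_i'(b)=H+\frac{|b|^2-|b-c_i'|^2}2 .$$
With sums over present hills and present pits, respectively, put
$$\ell=-\frac{R^2}2+\sum_j\chi(b-j)\Big(\ell_j(a)+\frac{R^2}2\Big),\qquad
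\ell'=-\frac{R^2}2+\sum_i\chi(a-i)\Big(\ell_i'(b)+\frac{R^2}2\Big),$$
$$U=\frac{|a|^2-|b|^2}2+V,\qquad W=\frac{|a|^2}2+V-\ell,\qquad W'=\frac{|b|^2}2-V-\ell' .$$
Then $U-W=\ell-|b|^2/2$ is affine in $a$, and $-U-W'=\ell'-|a|^2/2$ is affine in $b$.

Fix a smooth convex $G$ with $G(t)=0$ for $t\le1$ and $G(t)=t-2$ for $t\ge3$. Fix a smooth $\zeta$ with $\zeta(t)=0$ for $t\le\frac12$ and $\zeta(t)=1$ for $t\ge1$. Choose $\kappa=Cm$ so that $\kappa/2\ge3+\max(|W|,|W'|)$ on $\mathcal E^2$ for all outcomes. For $(\sigma,a)$ and $(\tau,b)$ in $[0,1]\times\mathcal E$, define
$$u(\sigma,a;\tau,b)=U+\zeta(\kappa\sigma)G(\kappa\sigma-W)-\zeta(\kappa\tau)G(\kappa\tau-W')+K\big(\tau|a|^2-\sigma|b|^2\big). \tag{6}$$
Here $K/\kappa\ge1$ is a bound, valid for all outcomes, on the norms of the Hessians of the two middle terms.

At any point, at most two bumps and one cutoff in each sum contribute. So $K$ can be taken polynomial in $m$, and all derivatives of $u$ up to order $r$ are bounded by a polynomial in $m$, uniformly over the outcomes.

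Exchanging the two blocks of variables, and hills with pits, changes the sign of (6). We use this symmetry below.

### 5.2 Estimating the distance to saddle functions

Norms in this subsection refer to normalized Lebesgue measure. Put
$$t_0=\frac1{40(m+1)\,mM^2K}.$$

**Proposition 2** *Under $\operatorname{Prob}_1$, the function $u$ is always convex in $(\sigma,a)$ and concave in $(\tau,b)$. Under $\operatorname{Prob}_0$, with probability tending to one as $m\to\infty$, every saddle function $v$ satisfies $\|u-v\|_1\ge t_0/16$.*

The second claim rests on the fact that a convex function which is small on average is bounded below at every point.

**Lemma 4** *Let $w$ be continuous and convex on $[0,1]\times\mathcal E$. At every point $p$ of this box,*
$$w(p)\ge-40(m+1)\,\|w\,\mathbf 1_{\{\sigma\ge1/2\}}\|_1 .$$

**Proof:** Let $x$ be uniform on $\{\sigma\ge\frac34\}$, let $t=1/(4(m+1))$, and let $x'=(1-t)x+tp$. Both points lie in $\{\sigma\ge\frac12\}$. Their densities are at most $4$ and $4(1-t)^{-(m+1)}\le6$. Convexity gives $t\,w(p)\ge-|w(x')|-|w(x)|$. Take expectations. □

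**Proof of Proposition 2:** Under $\operatorname{Prob}_1$, each pair has at most one present bump, so all supports are disjoint. By Lemma 3, $U$ is convex in $a$ and concave in $b$. Hence $W$ is convex in $a$.

We next show that $W\ge0$. The function $\ell$ is a convex combination of $-R^2/2$ and at most one $\ell_j$, and $V\ge-R^2/2$. So it is enough to prove
$$|a-c_j|^2/2+V(a,b)\ge H$$
when the hill $j$ is present and $b$ lies in the cell $j$. If $(a,b)$ is outside the supports of the present pits, this follows from Lemma 3(3). Otherwise it lies in a pit of another pair. Its distance from $(c_j,j)$ then exceeds $4\rho-1.58\rho-\rho$, so $|a-c_j|\ge\rho$. The left side is therefore at least $(\rho^2-R^2)/2>H$.

Thus $W\ge0$, and $W'\ge0$ by symmetry. The factors $\zeta$ in (6) may therefore be omitted, and
$$u=\big[U-W-K\sigma|b|^2\big]+\big[W+G(\kappa\sigma-W)\big]+\big[K\tau|a|^2-G(\kappa\tau-W')\big].$$
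Fix $(\tau,b)$. The first bracket is affine in $(\sigma,a)$. The second is convex, because $(w,\sigma)\mapsto w+G(\kappa\sigma-w)$ is convex and is nondecreasing in $w$. The third does not depend on $\sigma$ and is convex in $a$: its last term vanishes if $\kappa\tau\le1$, and has Hessian norm at most $K/\kappa\le K\tau$ otherwise. So $u$ is convex in $(\sigma,a)$. Concavity in $(\tau,b)$ follows by symmetry.

Now consider $\operatorname{Prob}_0$. Call a pair *conflicting* if both of its bumps are present and $\xi,\xi'$ together have at most $0.52m$ ones. The conditions on the bit and on the number of ones hold independently for different pairs, with probability tending to $\frac12$. By (5), the expected fraction of crowded pairs is at most $2^{1-m}$. So with probability tending to one there are at least $N/4$ conflicting pairs. Assume this.

Let $v$ be a saddle function. Let $e_1(\tau,b)$ be the mean of $|u-v|$ over the first block of variables, and let $e_2(\sigma,a)$ be its mean over the second. Take a conflicting pair $(i,j)$, with $a$ in the core of $i$, $b$ in the core of $j$, and $\sigma,\tau\in[0,t_0]$.

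Since $\kappa t_0\le\frac12$, formula (6) gives, for all $\bar\sigma\ge\frac12$ and $\bar a\in\mathcal E$,
$$u(\bar\sigma,\bar a;\tau,b)=\Big[\ell_j(\bar a)-\frac{|b|^2}2+\kappa\bar\sigma-2-K\bar\sigma|b|^2\Big]+K\tau|\bar a|^2 .$$
The bracket is affine in $(\bar\sigma,\bar a)$, and the last term lies between $0$ and $1/(40(m+1))$. Apply Lemma 4 at the point $(\sigma,a)$ to $v(\,\cdot\,;\tau,b)$ minus the bracket. As $K\sigma|b|^2\le1$, we obtain
$$v(\sigma,a;\tau,b)\ge H+\frac{|a|^2-|b|^2}2-\frac{|a-c_j|^2}2-4-40(m+1)\,e_1(\tau,b).$$
By symmetry,
$$-v(\sigma,a;\tau,b)\ge H-\frac{|a|^2-|b|^2}2-\frac{|b-c_i'|^2}2-4-40(m+1)\,e_2(\sigma,a).$$
The vector $(a-c_j,b-c_i')$ has length at most $64\sqrt{0.52m}+\sqrt{2m}/2\le0.74\rho$. Adding the two inequalities gives
$$40(m+1)(e_1+e_2)\ge(0.3-0.2738)\rho^2-8\ge80m .$$
Hence $e_1(\tau,b)+e_2(\sigma,a)\ge1$.

Average this over the allowed $\sigma,a,\tau,b$, and sum over the conflicting pairs. In each block the sets $[0,t_0]\times\text{core}$ are disjoint and have measure at least $t_0/(2N)$. Therefore $N/4\le(4N/t_0)\|u-v\|_1$. □

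### 5.3 Estimating the information in $n$ values

**Proposition 3** *Suppose that a deterministic algorithm uses at most $n$ adaptively chosen values of $u$, where $8n^2\le N$. Its acceptance probabilities under $\operatorname{Prob}_0$ and $\operatorname{Prob}_1$ differ by at most $18n^2e^{-m/1000}$.*

The point is that knowing one bump of a pair is not enough to hit the other.

**Lemma 5** *Fix cells $c,j$ and a point $z\in\mathbb R^{2m}$. For random $\xi,\xi'$ as above,*
$$\operatorname{Prob}\big(|z-(c\oplus\xi,\,j\oplus\xi')|\le0.58\rho\big)\le e^{-m/1000}.$$

**Proof:** Each coordinate of the random point takes two values at distance $64$, with probabilities $\frac34$ and $\frac14$. We may assume that the corresponding coordinate of $z$ lies between them, since moving it there only decreases the distance. The squared distance, divided by $64^2$, is then a sum of $2m$ independent variables in $[0,1]$, each with mean at least $\frac3{16}$. The sum has mean at least $0.375m$, while the event requires it to be at most $0.3364m$. Hoeffding's inequality bounds the probability by $\exp(-0.0386^2m)$. □

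**Proof of Proposition 3:** We simulate the answers. When the algorithm asks for $u(\sigma,a;\tau,b)$, we select by a fixed rule a cell $j$ containing $b$ and a cell $i$ containing $a$. We *read* $(c_j,\alpha_j)$ and then $(c_i',\alpha_i')$, unless they have been read before. We compute (6) as if the present bumps were exactly those read so far with bit $1$. The algorithm may be extended arbitrarily to answers that no true $u$ produces.

A pair is *opened* when one of its cells is read. Consider three events.

* $\mathcal A_1$: the second cell of an opened pair is about to be read. The simulation then stops.
* $\mathcal A_2$: when an answer is computed, $(a,b)$ is within $0.58\rho$ of the center of the unread bump of an opened pair.
* $\mathcal A_3$: an unopened pair lies within $4\rho$ of a pair that has just been opened, or within $4\rho$ of a point $(a,b)$ at which an answer is being computed.

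If none of them occurs, no opened pair is crowded and no unread bump contributes to an answer. All the answers are then true values of $u$.

The simulation reads at most one bit of each pair. Under both measures, the successive bits read are fair and independent of each other, of the bijection, and of all $\xi,\xi'$. Thus the simulation and the three events have the same joint law under both measures. It remains to bound the probability of their union.

At most $2n$ pairs are opened. Given all data of the opened pairs, the rest of the bijection is uniform. A given lattice point is therefore an unopened pair with conditional probability at most $1/(N-2n)\le2/N$. The event $\mathcal A_3$ involves at most $3n$ balls, each determined by the data of the pairs opened at that time. By (5),
$$\operatorname{Prob}(\mathcal A_3)\le6n\,2^{-m}.$$

For $\mathcal A_1\cup\mathcal A_2$, we compare with a *free* experiment. There, each newly read cell receives a partner drawn uniformly from all $N$ cells, independently of the past, together with fresh $\xi,\xi'$ and a fresh bit. Any sequence of at most $2n$ openings, with all their data, has true probability at most $(1-2n/N)^{-2n}\le2$ times its free probability. The event $\mathcal A_1\cup\mathcal A_2$ is a disjoint union of such sequences, stopped at its first occurrence. So its true probability is at most twice its free probability.

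Run the free experiment to the end without stopping. When a cell $j$ is read, the value $c_j=i\oplus\xi$ is uniform and independent of $(\xi,\xi')$. The same holds when a cell $i$ is read. Hence the whole sequence of points asked and values read is independent of all the vectors $\xi,\xi'$. Condition on this sequence.

For a pair opened at $j$, the partner is $c_j\oplus\xi$, which equals a given cell with probability at most $(3/4)^m$. The unread bump has center $(c_j\oplus\xi,\,j\oplus\xi')$, so Lemma 5 applies. Pairs opened at $i$ are symmetric. The free probability of $\mathcal A_1\cup\mathcal A_2$ is thus at most
$$4n^2(3/4)^m+2n^2e^{-m/1000}\le6n^2e^{-m/1000}.$$
Twice this quantity plus $6n2^{-m}$ is at most $18n^2e^{-m/1000}$. □

### 5.4 Passing to bounded derivatives

Write the points of $Q_d$ as $(x,y)$, where $y$ consists of the last $m+1$ coordinates. Rescale each coordinate to regard $u$ as a function on $Q_d$, with $x$ corresponding to $(\sigma,a)$ and $y$ to $(\tau,b)$. For odd $d$, one coordinate of $x$ is unused. Proposition 2 remains valid, since averaging a saddle function over that coordinate gives a saddle function no farther from $u$.

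Let $L\ge1$ be a polynomial bound on $\|D^iu\|$, $0\le i\le r$, valid on $Q_d$ for all outcomes. Define
$$P=\frac{|x|^2-|y|^2}2,\qquad \lambda=\frac{t_0}{32L^2},\qquad f=(1-\lambda^2L^2)P-\lambda u,\qquad \varepsilon_d=\frac{\lambda t_0}{32}. \tag{7}$$
Then $1/\varepsilon_d$ is bounded by a polynomial in $d$.

**Proposition 4** *The function $f$ always belongs to $B_1$. Under $\operatorname{Prob}_1$ it always belongs to $B_r$. Under $\operatorname{Prob}_0$, with probability tending to one, its distance from every function with a 1-Lipschitz gradient is at least $\varepsilon_d$.*

**Proof:** Put $\gamma=\lambda L\le1/32$. On $Q_d$ we have $|P|\le\frac18$ and $|\nabla P|\le\frac12$. So all derivatives of $f$ of order at most $r$, except possibly the second, have norm at most one.

Suppose that $u$ is a saddle function, and let $z=(p,q)$ be a unit vector split according to the two blocks. Convexity of $u$ in $x$ gives
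$$D^2f[z,z]\le(1-\gamma^2)(|p|^2-|q|^2)+2\gamma|p||q|+\gamma|q|^2\le|p|^2+(\gamma+\gamma^2)|q|^2\le1,$$
where we used $2\gamma|p||q|\le\gamma^2|p|^2+|q|^2$. Concavity in $y$ gives $D^2f[z,z]\ge-1$ in the same way. Hence $f\in B_r$.

If $g$ has a 1-Lipschitz gradient, then $v=(P-g)/\lambda$ is a saddle function, and $f-g=\lambda(v-u)-\gamma^2P$. In the event described in Proposition 2,
$$\|f-g\|_1\ge\lambda t_0/16-\lambda^2L^2=\varepsilon_d. \qquad\square$$

## 6 Main result

**Theorem 1** *For each $r\ge1$ there are constants $C$ and $d_0$ with the following properties. Let $0<\varepsilon<1$, and let $\Omega\subset\mathbb R^d$ be a convex body of diameter at most one that contains a ball of radius $\varrho$.*

**(a)** $n_1(\varepsilon,1,\Omega)\le C\,(d/(\varrho\varepsilon))^C$.

**(b)** $n_r(\varepsilon,A,\Omega)\le C\,(d/(\varrho\varepsilon))^C$ *whenever* $A\ge C(d^2/\varrho)^r$.

**(c)** *If $r\ge2$, $d\ge d_0$, $\varepsilon\le d^{-C}$ and $1\le A\le1+d^{-C}$, then*
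$$n_r(\varepsilon,A,Q_d)\ge e^{d/5000}.$$

*In particular, $n_r(\varepsilon,1,Q_d)$ is bounded by a polynomial in $d$ and $1/\varepsilon$ if and only if $r=1$.*

**Proof:** Parts (a) and (b) are Proposition 1.

For (c), choose $C$ so that $2d^{-C}<\varepsilon_d$, and draw $f$ from (7). Under $\operatorname{Prob}_1$, the only correct answer is $r$. Under $\operatorname{Prob}_0$, with probability tending to one, every $k\ge2$ satisfies
$$\operatorname{dist}(f,AB_k)\ge\operatorname{dist}(f,B_2)-(A-1)>\varepsilon,$$
so no answer $k\ge2$ is correct.

Consider an algorithm of cost $n$ and error at most $1/3$. For large $d$, its probabilities of answering $k\ge2$ under the two measures differ by at least $\frac14$. A value of $f$ carries the same information as a value of $u$. Averaging Proposition 3 over the random choices of the algorithm, we find that either $8n^2>N$ or $18n^2e^{-m/1000}\ge\frac14$. In both cases $n\ge e^{d/5000}$ for large $d$. □

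The same instances apply to three standard assumptions of optimization.

**Corollary 1** *There is an absolute constant $C$ such that the following holds for all large $d$. For each of the following classes on $Q_d$, at least $e^{d/5000}$ values are needed to distinguish, with probability $2/3$, members of the class in $F$ from functions in $F$ at distance more than $d^{-C}$ from the class:*

1. *functions with a 1-Lipschitz gradient;*
2. *convex functions with a 1-Lipschitz gradient;*
3. *functions convex in the first $\lceil d/2\rceil$ variables and concave in the others.*

**Proof:** Repeat the proof of (c) with $r=2$, using $f$, $(f+|\cdot|^2/2)/2$ and $u/L$, respectively. For the second class, note that $g$ belongs to it exactly when $2g-|\cdot|^2/2$ has a 1-Lipschitz gradient. □

For $\varepsilon=d^{-C}$, the exponent in (c) is sharp up to a factor $O(\ln d)$. To see this, sample $f$ on an $\varepsilon/8$-net. Reject $k\ge1$ if no $g\in B_k$ fits the data. Otherwise take such a $g$, estimate $\|f-g\|_1$ to within $\varepsilon/4$ by Monte Carlo, and accept if the estimate is at most $\varepsilon/2$. If $f\in B_k$, then $|f-g|\le\varepsilon/4$, so this test is correct. Hence $n_r(\varepsilon,1,\Omega)\le(C/\varepsilon)^{d+2}$.
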